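\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Nb}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Secret Sharing Consensus under Collusion and Mobile
Eavesdropping: Graph Robustness Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the secret sharing method of Zhang, Ohlson Timoudas and Dahleh, agent $i$ sends one Shamir share of its state on each link. Any $p_i$ shares of one round leave the state undetermined, and any $p_i+1$ rebuild it. We determine when such thresholds can protect an entire execution. The adversary is passive and controls a fixed coalition. In every round it reads up to $p_i$ adaptively chosen outgoing messages of each other agent $i$, counting those sent to the coalition. On a strongly connected graph, exact average consensus with arbitrarily small leakage beyond the average is possible if and only if the reversed graph satisfies the robustness condition of resilient consensus. Necessity holds for all algorithms without pre-shared secrets. Sufficiency holds for unequal $p_i$, by a linear iteration that sends only one real Shamir share per link and round, although its guaranteed rate can be very slow. The proof shows that privacy is governed by a consensus iteration with missing links, run backward in time. Suppose further that the graph is undirected, its algebraic connectivity exceeds $2\max_i p_i$, and taps are placed before each round's random keys are drawn. Then a second algorithm converges at a rate depending only on this excess and the maximum degree.
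\end{abstract}

\section{Introduction}

Meters, vehicles and sensors often need the average of their data without being willing to show the data to one another. Two requirements arise in such networks. \emph{Privacy} asks that curious neighbors and eavesdroppers learn little from the messages. \emph{Reliability} asks that the neighbors hold enough information to continue when a device is lost.

Many methods address the first requirement for average consensus. Independent noise gives differential privacy at the cost of exactness \cite{nozari}. Correlated noise preserves the average \cite{mo,fereydounian}. Masks exchanged over private channels hide everything but the average from a coalition that does not disconnect the graph \cite{gupta}. Shamir's scheme \cite{shamir} is used in \cite{li,zhang20}. Dropouts are treated in \cite{bonawitz} with a server, and in \cite{dsa} on a complete graph with correlated keys.

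Zhang, Ohlson Timoudas and Dahleh \cite{zhang21} proposed to meet both requirements with the same messages. Each agent sends only Shamir shares of its current state. The shares drive the iteration and also serve as a backup. Agent $i$ has \emph{exact privacy degree} $p_i$ if $p_i$ of its shares do not disclose its state and $p_i+1$ shares determine it. Their algorithm reaches the average when all $p_i$ are equal, and a consensus that need not be the average otherwise.

That definition concerns the messages of one agent in one round. An adversary, however, can combine what it hears from all agents in all rounds, and can move its taps as it learns. The question behind the method is whether the same thresholds can withstand such an adversary.

In this paper we answer that question for every strongly connected graph and every choice of privacy degrees below the out-degrees. Call a set of agents \emph{closed} if each member $i$ has at most $p_i$ links leaving the set. If two disjoint closed sets exist, then no averaging algorithm without pre-shared secrets is private, whatever messages it sends. If they do not exist, then a linear iteration that sends only shares reaches the exact average, with arbitrarily small total leakage over infinite time (Theorem~\ref{thm:main}). Thus, against a passive adversary, the restriction to shares costs nothing in feasibility, and unequal privacy degrees cost nothing in accuracy.

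For a common degree $p_0$ on an undirected graph, this condition is $(p_0+1)$-robustness, introduced for consensus with misbehaving agents \cite{leblanc} (see also \cite{vaidya}). The two subjects are linked by a duality. Two executions that look identical to the adversary differ by a vector that evolves linearly. The transpose of this evolution is a consensus iteration from which the tapped links have been deleted. The difficulty is that its weights are interpolation coefficients, whose signs the adversary can influence. We control them with geometrically spaced keys.

Three further theorems describe leakage and speed. On a graph that is not robust, we find the exact number of dimensions that a sum-preserving, share-only algorithm must lose to the worst static eavesdropper (Theorem~\ref{thm:dim}). On undirected graphs with a spectral margin, and with taps placed before the keys are drawn, we obtain a rate independent of the network size (Theorem~\ref{thm:rate}). When all $p_i\ge1$, private linear flow updates with a fixed schedule cannot converge faster than geometrically (Theorem~\ref{thm:limit}). For undirected networks the critical privacy degree turns out to be about half the number of neighbors: no network can give every agent more, and random regular graphs of large degree nearly attain it.

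The closest work on partially observed gossip is that of Sabater, Ben Mokhtar and Ramon \cite{sabater}. They prove differential privacy when the unobserved exchanges form a strongly connected graph. Their messages are not threshold shares, and their output is noisy. Mobile eavesdroppers are studied in \cite{franklin,fischer} with a budget for the whole network, whereas here every agent has its own budget. Fiore and Russo \cite{fiore} combine robustness with differential privacy, but use robustness to tolerate faulty agents. To the best of our knowledge, robustness has not previously been identified as the condition for privacy itself. We borrow Gaussian secret sharing over the reals \cite{tjell}, decaying noise \cite{mo}, pairwise gossip \cite{boyd} and the handshake of \cite{zhang21}. Other borrowed arguments are credited where they are used.

Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:alg} gives the algorithms and theorems, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} concludes.

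\textbf{Notations:} The Euclidean norm is $\|\cdot\|$, the all-one vector is $\one$, and $e_i$ is the $i$th unit vector. We write $\KL(P\|Q)$ for relative entropy and $P\perp Q$ for mutual singularity. An empty product equals $1$.

\section{Preliminary}\label{sec:pre}

The network is a strongly connected directed graph $\G=(\V,\mathcal E)$ without loops, on $N\ge2$ agents. Agent $i$ sends to the agents in $\Nb_i=\{j:(i,j)\in\mathcal E\}$. Put $d_i=|\Nb_i|$ and $d=\max_i d_i$. An undirected edge counts as two links. The privacy degrees are integers with $0\le p_i<d_i$.

\subsection{Robust graphs}

\begin{definition}[Robustness]
A nonempty set $S\subset\V$ is \emph{closed} if $|\Nb_i\setminus S|\le p_i$ for all $i\in S$. Let $\kappa$ be the largest number of pairwise disjoint closed sets. The pair $(\G,p)$ is \emph{robust} if $\kappa=1$.
\end{definition}

For $p=p_0\one$, this says that $\G$ with its links reversed is $(p_0+1)$-robust in the sense of \cite{leblanc}.

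\subsection{Distributed algorithms and cuts}

An \emph{algorithm} runs in synchronous rounds $t=0,1,\dots$. Each agent has an initial state $x_i(0)\in\mathbb R$ and a private random seed. There may also be a public random sequence, released over time. The seeds and this sequence are mutually independent, and their laws do not depend on $x(0)$.

In round $t$, agent $i$ has a state $x_i(t)\in\mathbb R$ and sends a message $r_{ij}(t)$ to each $j\in\Nb_i$. These are measurable functions of its initial state, its seed, the public randomness released so far, and the messages it received in earlier rounds. All variables take values in standard Borel spaces. The algorithm \emph{reaches average consensus} if, for every $x(0)$, each $x_i(t)$ converges in probability to $\bar x=\one^Tx(0)/N$.

For a nonempty proper subset $S$ of $\V$, let $\tau^S_n$ consist of the public sequence and all messages passing between $S$ and $\V\setminus S$ before round $n$. The next lemma is a version of the partition argument of private computation \cite{chor}, proved with the Hellinger inequality of \cite{baryossef}.

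\begin{lemma}\label{lem:cut}
(i) Given $\tau^S_n$, the seeds in $S$ are independent of the seeds outside $S$. The conditional law of either group has a version that does not depend on the initial states of the other group.

(ii) Suppose the algorithm reaches average consensus. If two initial vectors have different sums over $S$, then the corresponding laws of $\tau^S_\infty$ are mutually singular.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Problem Formulation}\label{sec:prob}

\subsection{Privacy degree over time}

We give the adversary the per-agent budget of \cite{zhang21}, at every agent and in every round.

\begin{definition}[Adversary]\label{def:adv}
An adversary has a fixed coalition $C\subset\V$, whose initial states and seeds it knows. It also sees the public randomness. For each $i\notin C$ and each round $t$, it reads the messages $r_{ij}(t)$, $j\in T_i(t)$, where
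\[
\Nb_i\cap C\subset T_i(t)\subset\Nb_i,\qquad |T_i(t)|\le p_i .
\]
During a round it selects these messages one at a time, using its own randomness and all that it has seen. It is \emph{static} if the sets $T_i$ are fixed in advance and constant in time. It is an \emph{eavesdropper} if $C=\emptyset$.
\end{definition}

All agents, including those in $C$, follow the algorithm. The adversary can therefore compute every message that $C$ sends. Let $P_x$ be the law of its entire view, over infinite time, when $x(0)=x$. Call $x$ and $x'$ \emph{equivalent} if they agree on $C$ and have the same sum.

\begin{definition}[Privacy]
An algorithm is \emph{$\varepsilon$-private} if
\begin{equation}\label{eq:priv}
\KL(P_x\|P_{x'})\le\varepsilon\|x-x'\|^2
\end{equation}
for every adversary and all equivalent $x,x'$. An adversary \emph{breaks} the algorithm if $P_x\perp P_{x'}$ for some equivalent $x,x'$.
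\end{definition}

The adversary's strategy may be designed for the pair $x,x'$. By Pinsker's inequality, \eqref{eq:priv} bounds its advantage in any test between them by $\sqrt{\varepsilon/2}\,\|x-x'\|$. An adversary that breaks the algorithm distinguishes them without error. The average itself is not required to be secret.

\subsection{Problem of share-only consensus}

\begin{definition}[Share-only algorithm]\label{def:share}
An algorithm is \emph{share-only} if the following hold in every round.
\begin{enumerate}
\item[(i)] $r_{ij}(t)=f_i(s_{ij}(t),t)$, where $f_i(\cdot,t)$ is a real polynomial of degree at most $p_i$ with $f_i(0,t)=x_i(t)$. The keys $s_{ij}(t)$, $j\in\Nb_i$, are public, distinct and nonzero.
\item[(ii)] $\one^Tx(t)=\one^Tx(0)$ almost surely.
\end{enumerate}
\end{definition}

By (i), any $p_i+1$ messages of agent $i$ determine its state. By (ii), restoring a lost state restores the sum being computed. The common-degree algorithm of \cite{zhang21} is share-only.

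\begin{problem}\label{prob}
Find the pairs $(\G,p)$ that admit, for every $\varepsilon>0$, an $\varepsilon$-private algorithm reaching average consensus. Decide whether that algorithm can be share-only.
\end{problem}

\section{Algorithms and main results}\label{sec:alg}

\subsection{Encoding functions and update law}

Both of our algorithms use the encoding
\begin{equation}\label{eq:enc}
f_i(\theta,t)=x_i(t)g_i(\theta)+\sigma\rho^t\sum_{k=1}^{p_i}\xi_{ik}(t)\theta^k .
\end{equation}
Here $\sigma>0$, $0<\rho<1$, and the $\xi_{ik}(t)$ are independent standard Gaussian variables drawn by agent $i$. The public polynomial $g_i$ has degree at most $p_i$ and satisfies $g_i(0)=1$. Any $p_i$ shares of \eqref{eq:enc} are consistent with every value of $x_i(t)$, so the algorithms have exact privacy degree $p$ in the sense of \cite{zhang21}.

With public weights $w_{ij}(t)$, the update law is
\begin{align}
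x_i(t+1)=x_i(t)&-\sum_{j\in\Nb_i}w_{ij}(t)r_{ij}(t)\nonumber\\
&+\sum_{j:\,i\in\Nb_j}w_{ji}(t)r_{ji}(t).\label{eq:upd}
\end{align}
It preserves the sum. It remains to choose the keys, the weights and $g_i$.

\subsection{Key selection}

An \emph{instruction} is a triple $(i,j,J)$ with $j\in J\subset\Nb_i$ and $|J|=p_i+1$. Let $Q$ be the number of instructions. For each link, fix a simple directed cycle through it. In an undirected graph one may take the link and its reverse.

\begin{algo}[Ranked keys]\label{alg:rank}
Fix $\Lambda>1$ and put $g_i(\theta)=\prod_{l=1}^{p_i}(1-\theta/\Lambda^l)$. Go through the instructions periodically, one per round. For the instruction $(i,j,J)$:
\begin{enumerate}
\item The agents on the cycle through $(i,j)$ are \emph{active}.
\item Each agent $m$ ranks $\Nb_m$ as $0,\dots,d_m-1$. An active agent gives rank $0$ to its successor on the cycle. Agent $i$ gives the ranks $0,\dots,p_i$ to the members of $J$. The remaining choices are fixed arbitrarily.
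\item The neighbor of rank $k$ gets the key $\Lambda^k$.
\item An active agent $m$ gives the neighbor of rank $k\le p_m$ the weight $\omega_{mk}/2$, where
\[
\omega_{mk}=\prod_{0\le l\le p_m,\ l\ne k}(1-\Lambda^{k-l})^{-1}.
\]
All other weights are zero.
\end{enumerate}
\end{algo}

This schedule is deterministic, is computed from $(\G,p)$, and is known to the adversary in advance.

The second algorithm is for undirected graphs. It uses the handshake of \cite{zhang21} with $M=2d-1$ channels. In each round, with fresh public randomness, the handshake assigns a channel in $\{1,\dots,M\}$ to each edge. As shown there, adjacent edges receive different channels and the channel of each edge is uniformly distributed.

\begin{algo}[Random keys]\label{alg:rand}
Fix $0<\eta\le1$ and put $g_i=1$. In each round run the handshake. An edge on channel $1$ has key $\eta$ and weight $1/2$ in both directions. An edge on channel $k\ge2$ has key $k$ and weight $0$.
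\end{algo}

\subsection{Main results}

The first theorem solves Problem~\ref{prob}.

\begin{thm}[Characterization]\label{thm:main}
(a) Suppose $(\G,p)$ is robust. There are $\Lambda$ and $\rho$, depending only on $(\G,p)$, such that for every $\varepsilon>0$ and all sufficiently large $\sigma$, Algorithm~\ref{alg:rank} is $\varepsilon$-private. Moreover, $x(t)\to\bar x\one$ almost surely, and $\E\|x(t)-\bar x\one\|^2=O(\rho^{2t})$.

(b) Suppose $(\G,p)$ is not robust. Every algorithm that reaches average consensus is broken by a static adversary. If it is share-only, it is broken by a static eavesdropper.
\end{thm}

\begin{remark}
Robustness implies that, in each round, the unread links weakly connect the agents outside $C$. This is the connectivity on which masking methods such as \cite{gupta} rely. A share-only algorithm cannot send masks. The proof of Proposition~\ref{prop:attack} shows that an eavesdropper who knows $x(0)$ and uses its full budget can reconstruct every message. Part (a) therefore needs a different mechanism.
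\end{remark}

When robustness fails, $\kappa$ measures the loss to static adversaries.

\begin{thm}[Graphs that are not robust]\label{thm:dim}
Let $\kappa\ge2$.

(a) For every $\varepsilon>0$, the parameters of Algorithm~\ref{alg:rank} can be chosen so that it reaches average consensus and the following holds. For each static adversary there is a subspace $\mathcal K$ of codimension at most $\kappa$ such that \eqref{eq:priv} holds whenever $x,x'$ agree on $C$ and $x-x'\in\mathcal K$.

(b) For every share-only algorithm that reaches average consensus, there are a static eavesdropper and a subspace $\mathcal U$ of dimension $\kappa$ such that $P_x\perp P_{x'}$ whenever $x-x'\in\mathcal U\setminus\{0\}$.
\end{thm}

Every subspace of codimension less than $\kappa$ meets $\mathcal U\setminus\{0\}$. So no share-only algorithm improves the codimension in (a).

Our proof of Theorem~\ref{thm:main} allows $1-\rho$ to be exponentially small in $NQ$. A spectral condition gives a much better rate. For an undirected graph with Laplacian $L$ and algebraic connectivity $\lambda_2$, put
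\[
\mu=\min_{\one^Tz=0,\ \|z\|=1}z^T\big(L-2\diag(p)\big)z .
\]
Then $\lambda_2-2\max_ip_i\le\mu\le\lambda_2$.

\begin{thm}[Convergence rate]\label{thm:rate}
Let $\G$ be undirected with $\mu>0$, and let $\varepsilon>0$. Run Algorithm~\ref{alg:rand} with
\[
\eta^2=\min\Big\{1,\frac{\mu}{d^3}\Big\},\quad
\rho^2=1-\frac{\mu}{8M},\quad
\sigma^2=\frac{16M^3}{\eta^2\mu\varepsilon}.
\]
Then \eqref{eq:priv} holds for all equivalent $x,x'$ and every adversary that fixes the sets $T_i(t)$ before the channels of round $t$ are drawn. The error $m(t)=\frac1N\E\|x(t)-\bar x\one\|^2$ satisfies
\begin{equation}\label{eq:rate}
m(t)\le\Big(1-\frac{\mu}{8M}\Big)^t\Big(m(0)+\frac{22\,dM^4}{\mu^2\varepsilon}\Big).
\end{equation}
\end{thm}

For comparison, the best contraction factor proved in \cite{zhang21} is $1-\lambda_2/(2M)$. For a common degree $p_0$, we obtain privacy over the whole execution with $\lambda_2$ replaced by $(\lambda_2-2p_0)/4$.

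For the update law \eqref{eq:upd} with a fixed schedule, asymptotic convergence cannot be replaced by finite-time convergence.

\begin{thm}[Speed limit]\label{thm:limit}
Let $p_i\ge1$ for all $i$. Consider a share-only algorithm with update law \eqref{eq:upd}, deterministic keys and weights, and any rule for choosing the polynomials. If $(2d+1)^t\|x(t)-\bar x\one\|\to0$ in probability for every $x(0)$, then an eavesdropper breaks the algorithm.
\end{thm}

\subsection{Node failures}

Suppose that a set $F$ of agents fails permanently after sending the shares of some round, and that the survivors are told before they update. Suppose also that each $i\in F$ has $p_i+1$ surviving out-neighbors. In that round, give these $p_i+1$ links the Lagrange weights for evaluation at $0$, and give all other links weight zero. The failed states are thereby added to the surviving ones without being reconstructed at any one place. Then restart the schedule of Algorithm~\ref{alg:rank} on the surviving graph, keeping the noise level $\sigma\rho^t$.

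\begin{cor}\label{cor:fail}
Let $(\G,p)$ be robust and $\varepsilon>0$. One choice of $\Lambda,\rho,\sigma$ has the following property. Take any deterministic sequence of such failures in which each surviving graph is strongly connected, satisfies $p_i<d_i$, and is robust. Then the execution is $\varepsilon$-private, and the states of the $N'$ final survivors converge almost surely to $(N/N')\bar x$.
\end{cor}

\section{Privacy and convergence analysis}\label{sec:analysis}

\subsection{Duality between privacy and consensus}

Call an adversary \emph{saturated} if $|T_i(t)|=p_i$ for all $i$ and $t$. For $i\in C$ we let $T_i(t)$ be any fixed set of $p_i$ out-neighbors, since those messages are known anyway. Any adversary becomes saturated by reading extra messages that its strategy ignores. This can be done while keeping it static, or keeping the timing condition of Theorem~\ref{thm:rate}. By data processing, it suffices to prove \eqref{eq:priv} for saturated adversaries.

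For a saturated adversary, define
\[
\ell_i(\theta,t)=\prod_{j\in T_i(t)}\Big(1-\frac{\theta}{s_{ij}(t)}\Big).
\]
Then $f_i=x_i\ell_i+u_i$, where $u_i$ is the unique polynomial of degree at most $p_i$ that vanishes at $0$ and matches the messages read from $i$. Substituting in \eqref{eq:upd} gives
\begin{equation}\label{eq:affine}
x(t+1)=A(t)x(t)+b(t),
\end{equation}
where $b(t)$ is determined by the view. The entries of $A(t)$ are
\begin{align}
A_{ji}(t)&=w_{ij}(t)\,\ell_i(s_{ij}(t),t),\qquad j\in\Nb_i,\nonumber\\
A_{ii}(t)&=1-\sum_{j\in\Nb_i}A_{ji}(t),\label{eq:A}
\end{align}
and all others are zero. Each column sums to one. Column $i$ depends on the taps only through $T_i(t)$, and $A_{ji}(t)=0$ for $j\in T_i(t)$. These facts hold however the polynomials are generated.

Given a view, let $y(t)$ and $y'(t)$ solve \eqref{eq:affine} from $x$ and $x'$. They are the true trajectories under $P_x$ and $P_{x'}$, respectively. Their difference $\delta=y'-y$ satisfies
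\begin{equation}\label{eq:delta}
\delta(t+1)=A(t)\delta(t),\qquad\delta(0)=x'-x .
\end{equation}

\begin{prop}\label{prop:kl}
Consider \eqref{eq:enc} and \eqref{eq:upd} with a saturated adversary, and let $x,x'$ agree on $C$. Let $c_i(t)\in\mathbb R^{p_i}$ list the coefficients of $\theta,\dots,\theta^{p_i}$ in $\ell_i(\theta,t)-g_i(\theta)$. Then, with expectations under $P_x$,
\begin{equation}\label{eq:kl}
\KL(P_x\|P_{x'})=\sum_{t\ge0}\sum_{i\notin C}
\frac{\E\big[\delta_i(t)^2\|c_i(t)\|^2\big]}{2\sigma^2\rho^{2t}} .
\end{equation}
\end{prop}

\begin{proof}
We apply the chain rule to the observations in the order in which they are made. The coalition's data, the public randomness and the adversary's choices have the same conditional laws under both hypotheses. The messages sent by $C$ are the same functions of earlier observations. So only the messages read from agents $i\notin C$ contribute.

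Fix such an agent and a round, and omit $t$ where possible. Put $v(s)=(s,\dots,s^{p_i})$ and $\sigma_t=\sigma\rho^t$. The message with key $s$ is $x_ig_i(s)+\sigma_t\langle\xi_i,v(s)\rangle$. Let $s_1,\dots,s_{p_i}$ be the keys read, in order. The vectors $v(s_k)$ are linearly independent. Gram--Schmidt turns them into an orthonormal basis $q_1,\dots,q_{p_i}$, in which $q_k$ depends only on $s_1,\dots,s_k$.

Let $\zeta$ and $\zeta'$ be the noise vectors that explain these $p_i$ readings when the state is $y_i$ and $y_i'$, respectively. The two polynomials differ by $\delta_i\ell_i$, so
\[
\zeta'-\zeta=\delta_ic_i/\sigma_t .
\]
Since $\langle c_i,v(s_l)\rangle=-g_i(s_l)$ for each $l$, the number $\langle c_i,q_k\rangle$ depends only on $s_1,\dots,s_k$. Also, $y_i$ and $y_i'$ are determined by earlier rounds.

Condition on the view just before the $k$th reading, including the choice of $s_k$. This view involves the fresh vector $\xi_i$ only through its components along $q_1,\dots,q_{k-1}$. Hence $\langle\xi_i,q_k\rangle$ is conditionally standard Gaussian. We have $\xi_i=\zeta$ under $P_x$ and $\xi_i=\zeta'$ under $P_{x'}$. So $\langle\zeta,q_k\rangle$ is conditionally Gaussian with variance one, and its mean is $0$ under $P_x$ and $-\delta_i\langle c_i,q_k\rangle/\sigma_t$ under $P_{x'}$.

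The $k$th reading is an invertible affine function of $\langle\zeta,q_k\rangle$. It therefore contributes $\delta_i^2\langle c_i,q_k\rangle^2/(2\sigma_t^2)$. Sum over $k$, $i$ and finitely many rounds. Relative entropy over infinite time is the limit of its finite-horizon values, which gives \eqref{eq:kl}.
\end{proof}

\begin{remark}
By \eqref{eq:kl}, privacy follows if $A(t-1)\cdots A(0)$ shrinks zero-sum vectors faster than the noise decays. This is the same as asking that $A(0)^T\cdots A(t-1)^T$ bring every vector close to a multiple of $\one$. The map $h\mapsto A^Th$ reads
\[
h_i\leftarrow h_i+\sum_{j\in\Nb_i\setminus T_i}A_{ji}(h_j-h_i).
\]
It is a consensus step on the reversed graph in which agent $i$ loses $p_i$ inputs chosen by the adversary.
\end{remark}

\subsection{Case of a robust graph}

The entries in \eqref{eq:A} can be negative, so the theory of stochastic matrices does not apply directly. Ranked keys make each active agent pass its difference, up to a small error, to its first unread neighbor. The agent need not know which neighbor that is.

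\begin{lemma}\label{lem:rank}
In Algorithm~\ref{alg:rank}, let $j^*(m)$ be the member of $\Nb_m\setminus T_m(t)$ of smallest rank. Let $\bar A(t)$ have column $\frac12(e_m+e_{j^*(m)})$ for each active $m$, and column $e_m$ for every other $m$. Then $A(t)\to\bar A(t)$ as $\Lambda\to\infty$, uniformly in $t$ and in the saturated taps.
\end{lemma}

\begin{proof}
The columns of inactive agents are already equal. Fix an active $m$, and let $T$ be the set of ranks read. Since $|T|=p_m$, the smallest unread rank $k^*$ is at most $p_m$. The entry for the neighbor of rank $k$ is zero if $k\in T$ or $k>p_m$. Otherwise, cancelling common factors shows that it equals
\[
\frac{\omega_{mk}\,\ell_m(\Lambda^k,t)}2
=\frac12\,
\frac{\prod_{l\in T,\ l>p_m}(1-\Lambda^{k-l})}
{\prod_{l\notin T,\ l\le p_m,\ l\ne k}(1-\Lambda^{k-l})}.
\]
Every factor with $l>k$ tends to $1$, and this includes all factors of the numerator. If $k=k^*$ there are no other factors, so the limit is $1/2$. If $k>k^*$, the denominator has at least one factor with $l<k$. Each such factor diverges, so the limit is $0$. The diagonal entry converges because the column sums to one. Uniformity holds because there are finitely many instructions and tap sets.
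\end{proof}

The next proof uses the growth of supports, as is usual for consensus over changing rooted graphs \cite{charron}.

\begin{prop}\label{prop:contract}
Let $(\G,p)$ be robust. For all sufficiently large $\Lambda$ there are $K<\infty$ and $\alpha<1$ such that, in Algorithm~\ref{alg:rank},
\begin{equation}\label{eq:decay}
\|\delta(t)\|\le K\alpha^t\|\delta(0)\|
\end{equation}
for all sequences of saturated taps, whenever $\one^T\delta(0)=0$.
\end{prop}

\begin{proof}
Take $N-1$ consecutive periods, that is, $H=(N-1)Q$ rounds. Let $\Phi$ and $\bar\Phi$ be the products of the $A(t)$ and of the $\bar A(t)$ over these rounds. For $a\ne b$, follow the supports of the images of $e_a$ and $e_b$ under the successive matrices $\bar A(t)$. These matrices are nonnegative with positive diagonal, so the supports never shrink.

Suppose the supports are disjoint at the start of a period. By robustness one of them, say $S$, is not closed. So there are $i\in S$ and $J\subset\Nb_i\setminus S$ with $|J|=p_i+1$. An instruction $(i,j,J)$ occurs during the period, and in that round $j^*(i)\in J$. Hence $S$ grows during the period. The sizes of the two supports initially sum to $2$. They therefore cannot still be disjoint after $N-1$ periods.

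Every nonzero entry of $\bar\Phi$ is at least $2^{-H}$, and its columns are probability vectors. It follows that $\|\bar\Phi(e_a-e_b)\|_1\le2(1-2^{-H})$. A zero-sum vector of unit $1$-norm is a convex combination of vectors $(e_a-e_b)/2$. Thus $\|\bar\Phi z\|_1\le(1-2^{-H})\|z\|_1$ whenever $\one^Tz=0$.

The number $H$ does not depend on $\Lambda$. By Lemma~\ref{lem:rank}, for large $\Lambda$ the induced $1$-norm of $\Phi-\bar\Phi$ is at most $2^{-H-1}$ for all taps. Then
\[
\|\Phi z\|_1\le(1-2^{-H-1})\|z\|_1\qquad\text{if }\one^Tz=0 .
\]
Since $\one^T\Phi=\one^T$ holds exactly, this estimate can be iterated. The matrices $A(t)$ are uniformly bounded, which handles the last incomplete block.
\end{proof}

\begin{lemma}\label{lem:conv}
On any strongly connected graph there is $\beta<1$ such that, for every $\Lambda>1$, $\sigma>0$ and $\rho\in(\beta,1)$, Algorithm~\ref{alg:rank} satisfies $\E\|x(t)-\bar x\one\|^2=O(\rho^{2t})$ and $x(t)\to\bar x\one$ almost surely.
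\end{lemma}

\begin{proof}
We have $\omega_{m0}g_m(1)=1$, and $g_m(\Lambda^k)=0$ for $1\le k\le p_m$. Hence
\[
x(t+1)=W(t)x(t)+\sigma\rho^tB(t)\xi(t),
\]
where $W(t)=\frac12(I+\Pi(t))$ and the permutation matrix $\Pi(t)$ rotates the active cycle. The matrices $B(t)$ are periodic and satisfy $\one^TB(t)=0$.

Each $W(t)$ is doubly stochastic. It satisfies $\|W(t)z\|\le\|z\|$, with equality only when $\Pi(t)z=z$, and then $W(t)z=z$. A vector whose norm is preserved over a period therefore has equal entries at the ends of every link, so it is a multiple of $\one$. Thus the product over a period has norm at most $\beta^Q$ on $\one^\perp$, for some $\beta<1$.

By variation of constants, the root mean square error is at most a constant times $\beta^t+\sum_{u<t}\beta^{t-1-u}\rho^u=O(\rho^t)$. The mean square errors are summable, which gives almost sure convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(a)}]
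Fix $\Lambda$ as in Proposition~\ref{prop:contract}, and take $\rho$ with $\max\{\alpha,\beta\}<\rho<1$. Convergence follows from Lemma~\ref{lem:conv}. The vectors $c_i(t)$ take finitely many values, so $\|c_i(t)\|\le c$ for some constant $c$. For equivalent $x,x'$, equations \eqref{eq:kl} and \eqref{eq:decay} give
\[
\KL(P_x\|P_{x'})\le
\frac{c^2K^2}{2\sigma^2(1-\alpha^2/\rho^2)}\,\|x-x'\|^2 .
\]
The coefficient is at most $\varepsilon$ for large $\sigma$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fail}}]
A repair round is an instance of \eqref{eq:upd}, so \eqref{eq:kl} still holds, with the inner sum taken over the agents that send in round $t$. Apply Lagrange's formula to $f_i$ and to $\ell_i$. It shows that the repair sets $x_i$ and $\delta_i$ to zero for $i\in F$. Hence the survivors retain the original sum of the states, and the sum of their differences remains zero.

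There are finitely many possible surviving graphs. Choose $\Lambda$ large enough for all of them, and then choose $\rho$ above all their constants $\alpha$ and $\beta$. There are fewer than $N$ repairs. Each multiplies $\|\delta\|$ by a bounded factor, and each restart costs a factor $K$. So \eqref{eq:decay} holds with constants independent of the failures, and privacy follows as above. Lemma~\ref{lem:conv} applies after the last repair.
\end{proof}

\subsection{Case of a graph that is not robust}

\begin{prop}\label{prop:attack}
Let $S_1,\dots,S_\kappa$ be disjoint closed sets, with $\kappa\ge2$, and let $R$ be the set of remaining agents. For any algorithm reaching average consensus there is a static adversary, with $C=R$, for which $P_x\perp P_{x'}$ whenever $x,x'$ agree on $R$ and have different sums over some $S_m$. For a share-only algorithm, a static eavesdropper has the same property.
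\end{prop}

\begin{proof}
Take $C=R$ and $T_i=\Nb_i\setminus S_m$ for $i\in S_m$. This is allowed because the sets are closed. The adversary reads every message leaving any $S_m$, and computes every message sent by $R$. It therefore knows $\tau_\infty^{S_m}$ for every $m$. Lemma~\ref{lem:cut}(ii) gives the first claim.

Now let the algorithm be share-only. Apply Lemma~\ref{lem:cut}(i) with $S=\{i\}$. Given $\tau_t^{\{i\}}$, the variables $x_i(t)$ and $\sum_{j\ne i}x_j(t)$ are independent. Their sum is constant, so each is conditionally constant. Thus, almost surely,
\begin{equation}\label{eq:det}
x_i(t)=\Gamma_{i,t}\big(x_i(0),\tau_t^{\{i\}}\big),
\end{equation}
where $\Gamma_{i,t}$ is the smallest median of the conditional law. This function does not depend on the other initial states.

The eavesdropper uses the same taps on the sets $S_m$, and any $p_i$ fixed links of each $i\in R$. We show by induction that its view, together with the initial states in $R$, determines all messages sent or received by $R$. If these are known before round $t$, then \eqref{eq:det} gives $x_i(t)$ for $i\in R$. This value and $p_i$ shares determine $f_i(\cdot,t)$, and so all messages of $i$ in round $t$. Messages entering $R$ from outside are read directly.

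Since $x$ and $x'$ agree on $R$, the transcript $\tau_\infty^{S_m}$ is the same function of the view under both. Lemma~\ref{lem:cut}(ii) applies again.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:main}(b) and \ref{thm:dim}}]
Choose $a_m\in S_m$ for each $m$. For Theorem~\ref{thm:main}(b), apply Proposition~\ref{prop:attack} with $x'=x+e_{a_1}-e_{a_2}$. For Theorem~\ref{thm:dim}(b), let $\mathcal U$ be the span of $e_{a_1},\dots,e_{a_\kappa}$.

For Theorem~\ref{thm:dim}(a), fix saturated static taps. Let $\mathcal D$ be the graph of links $(i,j)$ with $j\notin T_i$. Suppose it has $k$ strongly connected components with no outgoing link. Each of them is a closed set, so $k\le\kappa$.

Let $\Phi$ and $\bar\Phi$ now denote the products over one period. The column-stochastic matrix $\bar\Phi$ has positive diagonal. Its $(j,i)$ entry is positive for every link $(i,j)$ of $\mathcal D$, since each link lies on the active cycle in some round. That entry is zero if $j$ cannot be reached from $i$ in $\mathcal D$. So $\bar\Phi$ defines a Markov chain with exactly $k$ recurrent classes, all aperiodic. It has $N-k$ eigenvalues in the open unit disc, counted with multiplicity.

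By Lemma~\ref{lem:rank}, $\Phi$ has at least $N-k$ such eigenvalues for large $\Lambda$. Let $\mathcal K$ be its real stable subspace. Its codimension is at most $k$, and \eqref{eq:decay} holds for $\delta(0)\in\mathcal K$. There are finitely many static tap patterns, so $\Lambda$, $K$ and $\alpha$ can be common to all of them. Now choose $\rho$ and $\sigma$ as in the proof of Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Convergence rates}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
The edges on channel $1$ form a matching, and $A(t)$ changes only the entries at their endpoints. For such an edge $\{i,j\}$, put
\[
\nu_i=1-\ell_i(\eta,t),\quad
D=\delta_i-\delta_j,\quad
Z=\nu_i\delta_i-\nu_j\delta_j .
\]
By \eqref{eq:A}, the amount $(D-Z)/2$ moves from $\delta_i$ to $\delta_j$. The change in $\delta_i^2+\delta_j^2$ is therefore
\begin{equation}\label{eq:edge}
\tfrac12(Z^2-D^2)\le\nu_i^2\delta_i^2+\nu_j^2\delta_j^2-\tfrac12D^2 .
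\end{equation}
If $j\in T_i(t)$, then $\nu_i=1$. Otherwise all keys read from $i$ are at least $2$, and $0\le\nu_i\le p_i\eta/2\le d\eta/2$.

Condition on the past and on the taps of round $t$. Each edge is on channel $1$ with probability $1/M$. Summing \eqref{eq:edge} and using $\one^T\delta=0$, the expected change in $\|\delta\|^2$ is at most
\[
\frac1M\Big[\sum_i\Big(p_i+\frac{d^3\eta^2}{4}\Big)\delta_i^2
-\frac12\delta^TL\delta\Big]
\le-\frac{\mu}{4M}\|\delta\|^2 .
\]
Note that $\mu\le\lambda_2\le2d\le2M$. We obtain
\[
\E\|\delta(t)\|^2\le\Big(1-\frac{\mu}{4M}\Big)^t\|x-x'\|^2 .
\]
Bounding $\|c_i(t)\|$ by the sum of the absolute values of the coefficients of $\ell_i$ gives
\[
\|c_i(t)\|\le\Big(1+\frac1\eta\Big)\prod_{k=2}^M\Big(1+\frac1k\Big)\le\frac{2M}{\eta}.
\]
Also $\sum_t(1-\frac{\mu}{4M})^t\rho^{-2t}\le8M/\mu$. So \eqref{eq:kl} is at most
\[
\frac{4M^2}{\eta^2}\cdot\frac1{2\sigma^2}\cdot\frac{8M}{\mu}\,\|x-x'\|^2
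=\varepsilon\|x-x'\|^2 .
\]

For convergence, the noiseless part of the update averages the states on each matched edge. This is the calculation \eqref{eq:edge} with $Z=0$. It multiplies the mean square error by at most $1-\lambda_2/(2M)$. The noise in a share on channel $1$ has conditional mean zero and variance at most $d\eta^2\sigma^2\rho^{2t}$. Each matched agent receives half the difference of two independent such terms. Hence
\[
m(t+1)\le\Big(1-\frac{\mu}{2M}\Big)m(t)+\frac{d\eta^2\sigma^2}{2}\rho^{2t}.
\]
Since $\rho^2-(1-\frac{\mu}{2M})=\frac{3\mu}{8M}$, induction gives
\[
m(t)\le\rho^{2t}\Big(m(0)+\frac{4Md\eta^2\sigma^2}{3\mu}\Big).
\]
Substituting $\sigma^2$ and using $64/3<22$ yields \eqref{eq:rate}.
\end{proof}

The last proof is a counterpart of the lower bounds for consensus under adversarial message loss \cite{fugger}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:limit}}]
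Fix a round and a vector $\delta$. Let $\gamma$ be the largest value of $\|A\delta\|_\infty$ over all saturated taps. Choose $i$ with $|\delta_i|=\|\delta\|_\infty$. Since every privacy degree is positive, some choice of taps covers all links into $i$. Let $A^0$ be its matrix. Then $(A^0\delta)_i=A^0_{ii}\delta_i$, so $|A^0_{ii}\delta_i|\le\gamma$.

For $j\in\Nb_i$, replace $T_i$ by a set containing $j$ and keep all other taps. This changes the $j$th entry of $A^0\delta$ by $-A^0_{ji}\delta_i$. Hence $|A^0_{ji}\delta_i|\le2\gamma$. Column $i$ of $A^0$ sums to one, so $\|\delta\|_\infty\le(2d+1)\gamma$.

Take $x\ne x'$ with equal sums. Choosing maximizing taps in each round ensures that
\[
\|\delta(t)\|_\infty\ge(2d+1)^{-t}\|x-x'\|_\infty .
\]
The eavesdropper can compute $y(t)$. Consider the event $\|y(t)-\bar x\one\|_\infty<\frac12\|\delta(t)\|_\infty$. Under $P_x$ the true state is $y(t)$, so its probability tends to $1$. Under $P_{x'}$ the true state is $y(t)+\delta(t)$, so its probability tends to $0$. Therefore $P_x\perp P_{x'}$.
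\end{proof}

\section{Examples}\label{sec:ex}

Testing robustness is coNP-complete in general \cite{fata}, and it is known that large algebraic connectivity implies robustness \cite{saulnier}. The following undirected cases can be worked out directly.

\subsection{Examples with common privacy degree}

In the complete graph, a set is closed exactly when it has at least $N-p_0$ members. So Problem~\ref{prob} is solvable exactly when $p_0<N/2$. Here $\mu=N-2p_0$, and Theorem~\ref{thm:rate} covers the entire feasible range. In particular, the factor $2$ in the definition of $\mu$ cannot be reduced.

For sparse networks, fix $d\ge3$. Friedman's theorem \cite{friedman} states that, for each $\epsilon'>0$, a uniformly random $d$-regular graph has $\lambda_2\ge d-2\sqrt{d-1}-\epsilon'$ with probability tending to one as $N\to\infty$. Hence Theorem~\ref{thm:rate} applies with high probability to every
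\[
p_0<\frac d2-\sqrt{d-1},
\]
with rate and noise level bounded independently of $N$. For large $d$, the adversary may then read almost half of all messages in every round.

\subsection{Examples with various privacy degrees}

Stiebitz \cite{stiebitz} proved the following. Suppose nonnegative integers $a_i,b_i$ satisfy $d_i\ge a_i+b_i+1$. Then $\V$ splits into nonempty sets $S_1,S_2$ such that each $i\in S_1$ has at least $a_i$ neighbors in $S_1$, and each $i\in S_2$ has at least $b_i$ neighbors in $S_2$.

Take $a_i=b_i=\lfloor(d_i-1)/2\rfloor$. Each agent then has at most $\lfloor d_i/2\rfloor+1$ neighbors on the other side. If $p_i>d_i/2$ for all $i$, both sets are closed. An eavesdropper can then read the whole cut, and Lemma~\ref{lem:cut}(ii) shows that it breaks every average consensus algorithm. This holds on every connected undirected network.

The second simulation of \cite{zhang21} uses $p_i=d_i-1$. With this choice the endpoints of every edge form a closed set, and every closed set contains an edge. So $\kappa$ is the size of a maximum matching. If $N\ge4$ and the graph has a perfect matching, Theorem~\ref{thm:dim} shows that the best share-only averaging algorithm loses exactly $N/2$ dimensions to the worst static eavesdropper.

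\section{Conclusion and future work}\label{sec:con}

The privacy degrees of \cite{zhang21} can be upheld for an entire execution, against a passive fixed coalition combined with adaptive mobile taps, exactly when the network is robust. Whenever any algorithm without pre-shared secrets achieves this, one that sends only Shamir shares of the states does so too.

Two limitations remain. First, we do not know whether share-only algorithms can converge in polynomial time on every robust graph. Our efficient bound needs both the spectral condition and the timing condition of Theorem~\ref{thm:rate}. Second, our algorithms assume exact real arithmetic, and the effect of quantization on \eqref{eq:delta} needs a separate analysis.

\appendix[Proof of Lemma~\ref{lem:cut}]

Condition on the public sequence. Split the crossing messages of each round into a batch sent by $S$ and a batch sent by $\V\setminus S$. Each batch is a function of the earlier batches and of the initial states and seeds of the sending side.

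Initially the two groups of seeds are independent. Suppose their conditional law is a product, with each factor depending only on the transcript and on the initial states of its own side. Conditioning on the next batch changes only the sender's factor, by a disintegration that involves only the sender's data and the transcript. This proves (i) by induction. It also shows that the conditional law of each batch is a kernel that depends on the initial states of the sending side only.

For (ii), let $a\in\{0,1\}$ specify which of the two initial vectors is used on $S$, and let $b\in\{0,1\}$ do the same outside $S$. Let $P^n_{ab}$ be the resulting law of $\tau^S_n$. Dominate the two possible kernels of each batch by their average. Multiplying the densities gives
\[
dP^n_{ab}=\varphi_a\psi_b\,d\pi_n ,
\]
where $\pi_n$ is a probability measure and $\varphi_a,\psi_b\ge0$ collect the factors of the two sides.

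Fix $j\notin S$. By (i), the law of $x_j(n)$ is obtained from $P^n_{ab}$ through a kernel that does not depend on $a$. For fixed $b$, this state converges in probability to different numbers for $a=0$ and $a=1$. So the total variation distance between $P^n_{0b}$ and $P^n_{1b}$ tends to one. Equivalently, their Hellinger affinity tends to zero:
\[
\int\sqrt{\varphi_0\varphi_1}\,\psi_b\,d\pi_n\to0,\qquad b=0,1 .
\]
The affinity of $P^n_{00}$ and $P^n_{11}$ is
\[
\int\sqrt{\varphi_0\varphi_1\psi_0\psi_1}\,d\pi_n
\le\frac12\int\sqrt{\varphi_0\varphi_1}\,(\psi_0+\psi_1)\,d\pi_n ,
\]
which also tends to zero. Hence the two laws of $\tau^S_\infty$ are at total variation distance one. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{nozari} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol.~81, 2017.

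\bibitem{mo} Y. Mo and R. M. Murray, ``Privacy preserving average consensus,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{fereydounian} M. Fereydounian, A. Mokhtari, R. Pedarsani, and H. Hassani, ``Provably private distributed averaging consensus: An information-theoretic approach,'' arXiv:2202.09398, 2022.

\bibitem{gupta} N. Gupta, J. Katz, and N. Chopra, ``Information-theoretic privacy in distributed average consensus,'' arXiv:1809.01794, 2018.

\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, 1979.

\bibitem{li} Q. Li and M. G. Christensen, ``A privacy-preserving asynchronous averaging algorithm based on Shamir's secret sharing,'' in \emph{Proc. EUSIPCO}, 2019.

\bibitem{zhang20} S. Zhang, T. Ohlson Timoudas, and M. A. Dahleh, ``Consensus with preserved privacy against neighbor collusion,'' arXiv:2011.09646, 2020.

\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.

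\bibitem{dsa} Z. Li, X. Zhang, Y. Zhao, H. Yu, and G. Caire, ``Information-theoretic decentralized secure aggregation with user dropouts,'' arXiv:2605.22261, 2026.

\bibitem{zhang21} S. Zhang, T. Ohlson Timoudas, and M. Dahleh, ``Network consensus with privacy: A secret sharing method,'' arXiv:2103.03432, 2021.

\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.

\bibitem{vaidya} N. H. Vaidya, L. Tseng, and G. Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' in \emph{Proc. ACM PODC}, 2012.

\bibitem{sabater} C. Sabater, S. Ben Mokhtar, and J. Ramon, ``Dropout-robust mechanisms for differentially private and fully decentralized mean estimation,'' \emph{Proc. Privacy Enhancing Technol.}, no.~2, pp.~472--498, 2026.

\bibitem{franklin} M. Franklin, Z. Galil, and M. Yung, ``Eavesdropping games: A graph-theoretic approach to privacy in distributed systems,'' \emph{J. ACM}, vol.~47, 2000.

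\bibitem{fischer} O. Fischer and M. Parter, ``Distributed CONGEST algorithms against mobile adversaries,'' arXiv:2305.14300, 2023.

\bibitem{fiore} D. Fiore and G. Russo, ``Resilient consensus for multi-agent systems subject to differential privacy requirements,'' arXiv:1805.08458, 2018.

\bibitem{tjell} K. Tjell and R. Wisniewski, ``Privacy in distributed computations based on real number secret sharing,'' arXiv preprint, 2021.

\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{chor} B. Chor and E. Kushilevitz, ``A zero-one law for Boolean privacy,'' \emph{SIAM J. Discrete Math.}, vol.~4, 1991.

\bibitem{baryossef} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~68, 2004.

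\bibitem{charron} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Approximate consensus in highly dynamic networks: The role of averaging algorithms,'' in \emph{Proc. ICALP}, 2015.

\bibitem{fugger} M. F\"ugger, T. Nowak, and M. Schwarz, ``Tight bounds for asymptotic and approximate consensus,'' \emph{J. ACM}, vol.~68, 2021.

\bibitem{fata} H. Zhang, E. Fata, and S. Sundaram, ``A notion of robustness in complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, 2015.

\bibitem{saulnier} K. Saulnier, D. Salda\~na, A. Prorok, G. J. Pappas, and V. Kumar, ``Resilient flocking for mobile robot teams,'' \emph{IEEE Robot. Autom. Lett.}, vol.~2, 2017.

\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.

\bibitem{stiebitz} M. Stiebitz, ``Decomposing graphs under degree constraints,'' \emph{J. Graph Theory}, vol.~23, 1996.

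\end{thebibliography}
\end{document}
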